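# Robust Markov Decision Processes Can Require Storing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free algorithm for a Markov decision process (MDP) with $S$ states and $A$ actions keeps about $SA$ numbers instead of $S^2A$ transition probabilities. For ordinary MDPs, this restriction does not worsen the dependence of the sample complexity on $S$, $A$ and the accuracy $\varepsilon$. We prove that for robust MDPs it can cost a factor of $S$. We take $\ell_p$ balls as uncertainty sets, for any fixed $1<p<\infty$, and consider learners that observe one rapidly mixing trajectory using $M$ bits of memory. For a fixed discount factor and small $\varepsilon$, the optimal sample complexity of learning a policy or the Q-values is
$$\widetilde\Theta\Big(\frac{SA}{\varepsilon^2}\max\Big\{1,\frac{S^2A}{M}\Big\}\Big).$$
Thus model-free learners need $\widetilde\Omega(S^2A/\varepsilon^2)$ samples, and the optimal rate $\widetilde O(SA/\varepsilon^2)$ requires as much memory as the model, up to logarithms. The lower bound assumes nothing about the form or running time of the algorithm.

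## 1 Introduction

Whether reinforcement learning (RL) needs a model to use data efficiently is a long-standing question. In tabular problems it is formalized through space: an algorithm is model-free if it uses much less memory than the transition kernel [22, 13]. Model-free algorithms are now known to attain optimal rates in discounted and average-reward MDPs [21, 26].

Robust MDPs [11, 17] evaluate a policy against the worst kernel near a nominal one. Their Bellman operator is nonlinear in the kernel, so a single transition no longer gives an unbiased backup. Even so, Jiao and Li [12] recently obtained the optimal dependence on $S$, $A$ and $\varepsilon$ for total variation balls, from one trajectory and with $O(SA)$ space. They leave minimax optimality and other distances to future work. This raises the following question:

> *Can model-free algorithms always match the sample complexity of model-based algorithms in tabular robust RL?*

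We show that they cannot, and we determine the trade-off between memory and samples.

**Contributions.** In Section 3 we study a stream in which a parameter is masked by $K$ unknown signs. We prove that an $m$-bit algorithm gains only $O(m\log K)$ Fisher information per $K$ samples. The bound holds even after the stream has revealed every sign many times.

In Section 4 we embed this stream in a robust MDP with $\ell_p$ uncertainty, which gives the lower bound in the abstract. All transition probabilities in the construction are close to $1/S$, so neither exploration nor mixing causes the difficulty. For bounded $A$, the bound also holds when the learner chooses its own actions.

In Section 5 we give an algorithm that matches the lower bound, up to logarithms, at every memory size from $\widetilde\Theta(SA)$ upward. We do not optimize the dependence on the discount factor.

**Related Work.** Model-based sample complexity is studied in [18, 20] for divergence balls and in [4] for $\ell_p$ balls. Model-free methods for divergences include [15, 12]. For norm balls, robust backups reduce to regularized ordinary backups when the constraint that probabilities be nonnegative is inactive [6, 14]. That constraint is active in our instances.

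Earlier separations between the two kinds of algorithm have a different form. Sun et al. [23] restrict how the learner accesses states under function approximation. Tu and Recht [24] compare particular algorithms for linear control. We know of no earlier polynomial separation in tabular RL that holds against all algorithms with $\widetilde O(SA)$ memory.

Memory–sample trade-offs are known for parity learning [19] and, closest to our setting, for collision probability and uniformity testing [5, 7]. For estimating a collision probability on $k$ symbols to relative error $\varepsilon$, the general bound of [7] on the product of memory and samples is $\Omega(k/\varepsilon)$. Its sharper bound requires fewer than $k$ samples. A separation in RL needs $\widetilde\Omega(k/\varepsilon^2)$, on long streams and for many distributions at once.

Our proof uses the Fisher information bound for short messages of Barnes, Han and Özgür [2]. It also adapts the use of common randomness by Hadar et al. [9] to reduce correlated inputs to independent ones. Treating collisions separately at each time scale has precedents in [8, 3].

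Section 2 fixes the setting, Sections 3–5 present the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

Fix $p\in(1,\infty)$. The positive constants $c,C$ depend only on $p$ and may change between lines. We write $|\cdot|$ for the Euclidean norm and $\Delta(\mathcal S)$ for the distributions on $\mathcal S$. A random vector $\xi$ is *$v$-sub-Gaussian* if $\mathbb E e^{\langle u,\xi\rangle}\le e^{v|u|^2/2}$ for all $u$.

**Robust Markov Decision Processes.** There are $S\ge2$ states $\mathcal S$, $A$ actions, a known reward $r(s,a)\in[0,1]$, and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. The unknown nominal kernel has rows $P_{s,a}$. For $P\in\Delta(\mathcal S)$, define
$$h(P,V)=\min\{\langle q,V\rangle:\ q\in\Delta(\mathcal S),\ \|q-P\|_p\le\rho\}.$$
The optimal robust values satisfy
$$Q^*(s,a)=r(s,a)+\gamma h(P_{s,a},V^*),\qquad V^*(s)=\max_aQ^*(s,a).$$
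The value $V^\pi\le V^*$ of a stationary policy satisfies the same equations with the maximum replaced by an average over $\pi(\cdot\mid s)$. Both Bellman operators are monotone $\gamma$-contractions [11, 17].

We use a radius comparable to the $\ell_p$ norm of the uniform distribution:
$$\rho=\nu S^{1/p-1},\qquad \nu^p=\frac{1+\tau_0}{2},\qquad \tau_0=2^{(p-1)/2}.$$
For $p=2$ this is about $1.1/\sqrt S$. Let $\mathcal P$ be the class of kernels whose entries are all at least $1/(2S)$.

**Learners with Bounded Memory.** The data form one nominal trajectory with a uniform initial state. An *$M$-bit learner* maintains $W_t\in\{0,1\}^M$ through
$$W_t=\phi_t(W_{t-1},s_t,a_t,s_{t+1}),\qquad t=1,\dots,T,$$
and outputs a function of $W_T$. These functions are arbitrary. They may depend on a random seed that costs no memory.

A *passive* learner receives uniformly random actions. An *online* learner chooses $a_t$ from $t$, $W_{t-1}$, $s_t$ and the seed.

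The learner *learns Q-values* if it outputs $\widehat Q$ with $\|\widehat Q-Q^*\|_\infty\le\varepsilon$. It *learns a policy* if it outputs $\widehat\pi$ with $\|V^{\widehat\pi}-V^*\|_\infty\le\varepsilon$. In both cases it must succeed with probability at least $2/3$ on every kernel in $\mathcal P$.

## 3 A Streaming Problem with Hidden Signs

Partition $K=Nk\ge2$ coordinates into $N$ groups of size $k$, and let $g(j)$ be the group of coordinate $j$. Set
$$d=\lceil7\log_2K\rceil,\qquad \beta=\frac1{12d}.$$
Each group has a bias $b_g\in[\beta,3\beta]$, and we abbreviate $b_{g(j)}$ to $b_j$. Draw $\sigma$ uniformly from $\{\pm1\}^K$. Given $\sigma$, the samples $X_t=(J_t,Z_t)$ are independent, with
$$\mathbb P(J_t=j,\ Z_t=z\mid\sigma)=\frac{1+b_j\sigma_jz}{2K},\qquad z\in\{\pm1\}.$$
An algorithm with $m\ge1$ bits reads this stream. We fix its seed, so that $W_t=\phi_t(W_{t-1},X_t)$ with deterministic $\phi_t$.

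We first study one block $X=(X_1,\dots,X_L)$, where $L$ is the power of two in $(K/2,K]$. The initial state $W_0$ may be arbitrarily correlated with $\sigma$, provided that it is independent of $X$ given $\sigma$. The score of the block for $b_g$ is
$$Y_g=\sum_{t:\,g(J_t)=g}y_t,\qquad y_t=\frac{\sigma_{J_t}Z_t}{1+b_{J_t}\sigma_{J_t}Z_t}.$$
Let $\mathcal F$ be generated by $(\sigma,W_0,W_L)$. Our aim is to bound $\mathbb E[Y_g\mid\mathcal F]$.

**Score Decomposition.** Fix $\zeta\in\{\pm1\}^N$. Put $w_j=-\zeta_{g(j)}/(2b_j)$ and $e_t=-2b_{J_t}y_t$. Then $1+e_t$ is the likelihood ratio of sample $t$ for flipping $\sigma_{J_t}$, and $\sum_g\zeta_gY_g=\sum_tw_{J_t}e_t$.

For an interval $I\subseteq[L]$, let $n_I(j)$ count the $t\in I$ with $J_t=j$, and define
$$D_I(j)=\mathbf 1\{n_I(j)\le d\}\Big(\prod_{t\in I:\,J_t=j}(1+e_t)-1\Big).$$
Let $G$ be the event $\max_jn_{[L]}(j)\le d$. On $G$, a dyadic interval $I$ with left half $I'$ and right half $I''$ satisfies $D_I=D_{I'}+D_{I''}+D_{I'}D_{I''}$ coordinatewise. Summing over dyadic intervals of length at least two gives
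$$\sum_g\zeta_gY_g=R-\sum_IU_I+\mathrm{Err},\tag{1}$$
where $\mathrm{Err}$ vanishes on $G$ and
$$R=\mathbf 1_G\langle w,D_{[L]}\rangle,\qquad U_I=\sum_jw_jD_{I'}(j)D_{I''}(j).$$

**Controlling $R$.** We reveal a suitably coupled random subset of the signs, after which the block is independent of the remaining signs. The term $R$ then becomes an inner product between independent vectors, linked only through the states $W_0$ and $W_L$.

**Lemma 3.1.** $\mathbb E\big(\mathbb E[R\mid\mathcal F]\big)^2\le63dm$.

**Controlling $U_I$.** This term records collisions between the two halves of $I$. Only $m$ bits cross the midpoint, and the right half visits each coordinate with probability $O(|I|/K)$.

**Lemma 3.2.** $\mathbb E\big(\mathbb E[\sum_IU_I\mid\mathcal F]\big)^2\le4dm$.

Averaging over $\zeta$ bounds the information about all groups together.

**Lemma 3.3.** $\sum_{g}\mathbb E\big(\mathbb E[Y_g\mid\mathcal F]\big)^2\le C\min\{m,K\}\log K$.

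Now let the algorithm, with a random seed, read $T$ samples and output bits $\widehat y_1,\dots,\widehat y_N$. Call it *correct at $(b,g)$* if $\widehat y_g=\mathbf 1\{b_g>2\beta\}$ with probability at least $2/3$ under biases $b$. For $0<\delta\le\beta$, let $b^0$ have all entries $2\beta-\delta$. Obtain $b^g$ from $b^0$ by raising entry $g$ to $2\beta+\delta$.

**Theorem 3.1.** *Suppose that one of the following holds.*

*(a) The algorithm is correct at every $(b,g)$ with $b\in[2\beta-\delta,2\beta+\delta]^N$ and $|b_g-2\beta|=\delta$.*

*(b) It is correct at $(b^0,g)$ and $(b^g,g)$ for every $g$, and also $m\ge N$ and $\delta\le1/(3k)$.*

*Then*
$$1+\frac{2T}{K}\ \ge\ \frac{cN}{\delta^2\min\{m,K\}\log K}.$$

## 4 Lower Bound with Markovian Data

**Hard Instances.** Let $S=4k$. The states consist of two sets $\mathcal S_0,\mathcal S_1$ of size $k$ and the set $\mathcal S_2=[k]\times\{\pm1\}$. Their rewards are $0$, $r_0$ and $1$, respectively, where $r_0>0$ is a small constant.

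For a scalar $b\in[0,1/2]$ and $\sigma'\in\{\pm1\}^k$, let $P_{b,\sigma'}$ put mass $1/S$ on each state of $\mathcal S_0\cup\mathcal S_1$ and mass $(1+b\sigma'_jz)/S$ on $(j,z)\in\mathcal S_2$.

The actions are $0,\dots,A-1$. Let $\mathcal A'=\{1,\dots,A-1\}$ for passive learners and $\mathcal A'=\{1\}$ for online learners. The groups of Section 3 are the pairs in $\mathcal S_0\times\mathcal A'$. The kernel has three kinds of rows:

- A group $g=(i,a)$ has row $P_{b_g,\sigma^{(g)}}$, where $\sigma^{(g)}$ consists of the signs in that group.
- Every other action at a state of $\mathcal S_0$ has the known row $P_{2\beta,\mathbf 1}$.
- All remaining rows are uniform.

These kernels belong to $\mathcal P$.

**Dependence on the Bias.** The adversary first removes all mass from the valuable states $\mathcal S_2$. The part of its budget spent on this increases with $b$. It uses the rest to move mass from $\mathcal S_1$ to $\mathcal S_0$. The robust value therefore reveals the bias, whatever the signs are.

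**Lemma 4.1.** *There are $r_0,\bar b,c_1>0$, depending only on $p$, with the following property. Suppose $\gamma\ge1/2$ and $3\beta\le\bar b$. If $g=(i,a)$ and $b_g=2\beta\pm\delta$ with $0<\delta\le\beta$, then*
$$\pm\big(Q^*(i,a)-Q^*(i,0)\big)\ge c_1\beta\delta.$$

**Lemma 4.2.** *A stream algorithm with $M+O(\log(SA))$ bits and $T+1$ samples can simulate $T$ steps of an $M$-bit learner on these instances.*

Combining the two lemmas with Theorem 3.1 gives our main result.

**Theorem 4.1.** *Let $S\ge C$ be divisible by $4$, and let $A\ge2$, $M\ge SA$ and $\gamma\in[1/2,1)$. Put $A'=A$ for passive learners and $A'=1$ for online learners, and set*
$$\kappa=\max\{1,S^2A'/M\},\qquad \ell=\log(SA).$$
*For the reward above, suppose that an $M$-bit learner learns Q-values with $\varepsilon\le c\sqrt{\kappa/S}/\ell^2$, or learns a policy with $\varepsilon\le c/(S\ell^2)$. Then*
$$T\ \ge\ c\,\frac{\kappa\,SA'}{\varepsilon^2\ell^3}.$$

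## 5 Upper Bound with Markovian Data

The matching algorithm stores as many rows of the model as fit in memory, uses them for one backup, and moves on to other rows.

**Algorithm 1** (with parameters $\xi$, $n$, $n_{\rm it}$ and batch size $D$).

1. Set $V=0$. Partition the state-action pairs into $\lceil SA/D\rceil$ batches of size at most $D$.
2. Repeat $n_{\rm it}$ times:
   - For each batch, read $8SAn$ transitions. For each pair $(s,a)$ in the batch, form the empirical distribution $\widehat P_{s,a}$ of its first $n$ successors, declaring failure if there are fewer. Set $Q(s,a)=r(s,a)+\gamma h(\widehat P_{s,a},V)$, rounded down to a multiple of $H\xi$. Erase the counts.
   - After the last batch, set $V=\max_aQ(\cdot,a)$.
3. Output $Q$ and its greedy policy.

**Concentration of One Backup.** We pass from the constraint to a penalty and apply Hoeffding's inequality on a grid of one dual variable, in the manner of Yang et al. [25] for $f$-divergences. For $p>1$ the penalty is differentiable, so the nonlinear part of the error is of lower order. Put
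$$\theta=\min\{p,2\},\qquad\omega=\max\{1/2,\,1-1/p\}.$$

**Lemma 5.1.** *Fix $P\in\Delta(\mathcal S)$, $V\in[0,H]^S$, $0<\xi\le S^{-\omega}$ and $\alpha\in(0,1)$. Let $\widehat P$ be the empirical distribution of $n\ge C\xi^{-2}\log\frac2{\xi\alpha}$ independent samples from $P$. With probability at least $1-\alpha$,*
$$|h(\widehat P,V)-h(P,V)|\le CH\big(\xi+(S^\omega\xi)^\theta\big).$$

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, $\Lambda=\log(SAH/\varepsilon)$ and $M\ge CSA\Lambda$. With suitable parameters, Algorithm 1 is a passive $M$-bit learner that learns both Q-values and a policy, for any reward, with*
$$T\le CH^7\Lambda^3\max\Big\{1,\frac{S^2A}{M}\Big\}\,SA\Big(\frac1{\varepsilon^2}+\frac{S^{2\omega}}{\varepsilon^{2/\theta}}\Big).$$

The first term in the last factor dominates when $\varepsilon\le S^{-\omega\theta/(\theta-1)}$. The exponent $\omega\theta/(\theta-1)$ is at least $1$, with equality at $p=2$. Together with Theorem 4.1, this gives the trade-off.

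**Corollary 5.1.** *Fix $\gamma\in[1/2,1)$. Let $S,A$ be as in Theorem 4.1, $\varepsilon\le cS^{-\omega\theta/(\theta-1)}/\ell^2$ and $M\ge CSA\Lambda$. The optimal worst-case sample complexity of passive $M$-bit learners, for either task, is*
$$\widetilde\Theta\Big(\frac{SA}{\varepsilon^2}\max\Big\{1,\frac{S^2A}M\Big\}\Big).$$
*For bounded $A$, the same holds for online learners.*

**Discussion.**

- *Moderate accuracy.* Take $p=2$. With enough memory, $\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$ samples suffice. With $\widetilde O(SA)$ bits, passive learning of Q-values needs $\widetilde\Omega(S^2A/\varepsilon^2)$ samples once $\varepsilon$ is below an inverse polylogarithm. The gap is $\widetilde\Omega(\min\{S,1/\varepsilon\})$.
- *Generative models.* A learner that may query any pair can run Algorithm 1 with $D=1$, drawing its $n$ samples directly. In the regime of Corollary 5.1, it uses $\widetilde O(SA)$ bits and $\widetilde O(SA/\varepsilon^2)$ samples. For model-free learners, a generative model is therefore worth a factor $\widetilde\Omega(S)$ over a passive trajectory, even one that mixes in constant time.

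## 6 Concluding Remarks

We have shown that model-free learning can be polynomially less sample-efficient than model-based learning in tabular robust RL. The gap occurs for every $1<p<\infty$, whereas there is no such gap in $S$ at $p=1$ [12]. Our trade-off concerns the radius fixed in Section 2 and a fixed discount factor. The sharp dependence on these two parameters remains open, as does the dependence on $A$ for online learners.

## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[2] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[3] M. Braverman, O. Zamir. Optimality of frequency moment estimation. STOC, 2025.

[4] P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. NeurIPS, 2024.

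[5] M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA, 2016.

[6] E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. NeurIPS, 2021.

[7] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[8] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. EUROCRYPT, 2020.

[9] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[10] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

[11] G. Iyengar. Robust dynamic programming. Math. Oper. Res., 2005.

[12] Y. Jiao, G. Li. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.

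[13] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[14] N. Kumar, K. Levy, K. Wang, S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. Preprint, 2022.

[15] Z. Liu et al. Distributionally robust Q-learning. ICML, 2022.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[17] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. Oper. Res., 2005.

[18] K. Panaganti, D. Kalathil. Sample complexity of robust reinforcement learning with a generative model. AISTATS, 2022.

[19] R. Raz. Fast learning requires good memory. FOCS, 2016.

[20] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS, 2023.

[21] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

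[22] A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. ICML, 2006.

[23] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes. COLT, 2019.

[24] S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator. COLT, 2019.

[25] W. Yang, H. Wang, T. Kozuno, S. Jordan, Z. Zhang. Robust Markov decision processes without model estimation. arXiv:2302.01248, 2023.

[26] M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

# Appendix

We use the Azuma–Hoeffding, Chernoff and bounded-differences inequalities [1], and Lagrange duality under Slater's condition [16].

## A Proofs of Section 3

Write $J=(J_1,\dots,J_L)$. Given $(\sigma,J)$, the $y_t$ are independent and centered. Since $b_j\le3\beta=1/(4d)$, we have $|y_t|\le4/3$ and $|e_t|\le8\beta$. Also $|w_j|\le1/(2\beta)$ and $(1+8\beta)^d\le e^{2/3}<2$.

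**Proof of Lemma 3.1.** The event $G$ depends only on $J$, so it is independent of $(\sigma,W_0)$. Adding $\mathbf 1_G$ to $\mathcal F$ can only increase the quantity to be bounded, and $R=0$ off $G$. We may therefore work under $\mathbb P(\cdot\mid G)$ throughout.

Define
$$q_j^{\pm}=\prod_{t:\,J_t=j}(1\pm b_jZ_t)\in[3/4,4/3].$$
Given $(\sigma,J)$, the bits observed at coordinate $j$ have density $q_j^{\sigma_j}$ with respect to the uniform law. Moreover,
$$D_{[L]}(j)=\frac{q_j^{-\sigma_j}}{q_j^{\sigma_j}}-1=-\sigma_j\frac{q_j^+-q_j^-}{q_j^{\sigma_j}}.$$
Given $(\sigma,W_0,X)$, draw independent bits $\chi_j$ that equal $1$ with probability $1/(2q_j^{\sigma_j})$. Set $\xi_j=-2w_j\chi_j(q_j^+-q_j^-)$. Then
$$R=\mathbb E[\langle\sigma,\xi\rangle\mid\sigma,W_0,X].\tag{2}$$

Given $(\sigma,W_0,J)$, the pairs formed by $\chi_j$ and the bits observed at $j$ are independent across $j$. The density of such a pair is $1/2$ on $\{\chi_j=1\}$ and $q_j^{\sigma_j}-1/2$ on $\{\chi_j=0\}$. This has three consequences:

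1. The vector $\chi$ is uniform and independent of $(\sigma,W_0,J)$.
2. Given $(\sigma,W_0,J,\chi)$, the bits observed at coordinates with $\chi_j=1$ are independent and uniform.
3. The law of $X$ given $(\sigma,W_0,\chi)$ depends only on $\Omega=(\chi,(\sigma_j)_{j:\chi_j=0})$.

Suppose $\chi_j=1$ and reveal the bits observed at $j$ in order. This writes $q_j^+-q_j^-$ as a sum of at most $d$ martingale differences, each bounded by $8b_j/3$. Since $2|w_j|=1/b_j$, Azuma–Hoeffding shows that $\xi$ is $9d$-sub-Gaussian given $(\sigma,W_0,J,\chi)$. The same then holds given $(\sigma,W_0,\chi)$.

Let $\mu=\mathbb E[\xi\mid\sigma,W_0,\chi,W_L]$. By consequence 3,
$$\mathbb E[\mu\mu^\top\mid\sigma,W_0,\chi]=\Sigma(\Omega,W_0),$$
where $\Sigma(\Omega,u)$ is defined for every $u\in\{0,1\}^m$ by running the block from state $u$. These matrices are supported on the coordinates with $\chi_j=1$. By Lemma D.1, they have operator norm at most $9d$ and trace at most $18dm$.

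Given $\Omega$, the signs on those coordinates are independent and uniform. Hence (2), Jensen's inequality and Lemma D.2 give
$$\mathbb E\big(\mathbb E[R\mid\mathcal F]\big)^2\le\mathbb E\langle\sigma,\mu\rangle^2\le\mathbb E\max_u\sigma^\top\Sigma(\Omega,u)\sigma\le63dm.\qquad\square$$

**Proof of Lemma 3.2.** Given $(\sigma,J)$, the coordinates of $D_I$ are independent. Each is a sum of at most $\min\{d,n_I(j)\}$ martingale differences bounded by $16\beta$. Thus, given $\sigma$, the vector $D_I$ is centered and $v$-sub-Gaussian with $v=256\beta^2d$. Its covariance is diagonal, with entries at most $256\beta^2|I|/K$.

Consider the $L/l$ dyadic intervals of one length $l\ge2$. Let $\mathcal G\supseteq\mathcal F$ be generated by $\sigma$, the memory states at their endpoints and midpoints, and all samples in their right halves.

Given $(\sigma,W_0)$, each atom of $\mathcal G$ is a product event. It constrains each left half only to carry its starting state to its midpoint state. Therefore
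$$\mathbb E[U_I\mid\mathcal G]=\sum_jw_j\mu_I(j)D_{I''}(j),\qquad \mu_I=\mathbb E[D_{I'}\mid\sigma,W_{{\rm start}(I)},W_{{\rm mid}(I)}].$$
Lemma D.1, applied given $(\sigma,W_{{\rm start}(I)})$, yields $\mathbb E|\mu_I|^2\le2vm$.

Given $\sigma$, the vector $D_{I''}$ is centered and independent of everything before $I''$. The variables $\mathbb E[U_I\mid\mathcal G]$ at this level are thus orthogonal, and
$$\mathbb E\Big(\sum_{|I|=l}\mathbb E[U_I\mid\mathcal G]\Big)^2\le\frac Ll\cdot\frac1{4\beta^2}\cdot\frac{256\beta^2\,l}{2K}\cdot2vm\le(128\beta)^2dm.$$
By Jensen's inequality, the same bound holds with $\mathcal F$ in place of $\mathcal G$. There are $\log_2L\le d/7$ levels, and $128\beta d/7<2$. The triangle inequality in $L^2$ finishes the proof. $\square$

**Proof of Lemma 3.3.** A union bound gives
$$\mathbb P(G^c)\le K\binom L{d+1}K^{-d-1}\le K2^{-d}\le K^{-6}.$$
Since $|D_I(j)|\le1$, we have $|U_I|\le6dK$ and hence $|\mathrm{Err}|\le8dK^2$. So $\|\mathrm{Err}\|_{L^2}\le8d/K\le C$. By (1) and Lemmas 3.1 and 3.2,
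$$\mathbb E\Big(\sum_g\zeta_g\mathbb E[Y_g\mid\mathcal F]\Big)^2\le Cdm$$
for every $\zeta$. Averaging over uniform $\zeta$ removes the cross terms. For $m>K$, use instead $\sum_g\mathbb EY_g^2=\sum_t\mathbb Ey_t^2\le2K$. $\square$

**Proof of Theorem 3.1.** Pad the stream to $B=\lceil T/L\rceil\le1+2T/K$ blocks, with the algorithm ignoring the added samples. Fix the seed, and let $\mathcal H_i$ be generated by $(\sigma,W_0,W_L,\dots,W_{iL})$. Given $\mathcal H_B$, the blocks are independent. Each is conditioned only on $\sigma$ and its two boundary states.

Let $Y_g^{\rm tot}$ be the score of the whole stream, and put $\mathcal I_g(b)=\mathbb E_b(\mathbb E_b[Y_g^{\rm tot}\mid\mathcal H_B])^2$. The conditional scores of the blocks are martingale differences for $(\mathcal H_i)$. Lemma 3.3 therefore gives, for every $b$ and every seed,
$$\sum_g\mathcal I_g(b)\le CB\min\{m,K\}\log K.\tag{3}$$

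*Case (a).* We have
$$\Big|\frac{\partial}{\partial b_g}\mathbb P_b(\widehat y_g=1)\Big|=|\mathbb E_b[\widehat y_gY_g^{\rm tot}]|\le\sqrt{\mathcal I_g(b)}.$$
After averaging over the seed, this probability rises by at least $1/3$ as $b_g$ crosses its interval. Let $\overline{\mathbb E}$ average over the seed and over $b$ uniform in the cube. Then $1/3\le2\delta(\overline{\mathbb E}\,\mathcal I_g)^{1/2}$. Squaring, summing over $g$ and using (3) proves the claim.

*Case (b).* Take expectations under $b^0$. The likelihood ratio of $b^g$ to $b^0$ on one block is
$$\Gamma=\prod_t\big(1+2\delta y_t\mathbf 1\{g(J_t)=g\}\big).$$
Given $\sigma$, the factors are independent, with mean $1$ and variance $v_0\le8\delta^2/N$. Since $Lv_0\le8\delta^2k\le1$, expanding the product into orthogonal terms gives
$$\mathbb E(\Gamma-1-2\delta Y_g)^2=(1+v_0)^L-1-Lv_0\le64\delta^4k^2\le8\delta^2.$$
Let $\bar\Gamma_i$ be the conditional expectation of the ratio of block $i$ given $\sigma$ and its boundary states. It follows that
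$$x_g:=\sum_{i=1}^B\mathbb E(\bar\Gamma_i-1)^2\le8\delta^2\mathcal I_g(b^0)+16\delta^2B.\tag{4}$$

The likelihood ratio on $\mathcal H_i$ is the martingale $\Pi_i=\bar\Gamma_1\cdots\bar\Gamma_i$. Stop it when it first leaves $[3/4,5/4]$. The stopped martingale has variance at most $(5/4)^2x_g$, so it leaves with probability at most $25x_g$. Consequently,
$$\mathbb P_{b^g}(\widehat y_g=0)\ge\tfrac34\big(\mathbb P_{b^0}(\widehat y_g=0)-25x_g\big).$$
Average over the seed. Correctness forces the average of $x_g$ to be at least $1/114$. Now sum (4) over $g$, and use (3) and $N\le\min\{m,K\}$. $\square$

## B Proofs of Section 4

**Proof of Lemma 4.1.** Let
$$\psi(x)=\operatorname{sign}(x)|x|^{p-1},\qquad f(b)=\tfrac12\big((1+b)^p+(1-b)^p\big).$$
Since $\nu>1$, we can choose $r_0,\bar b\in(0,1/2]$ so that
$$1+2^{p+1}r_0<\nu^{p-1},\qquad1+\bar b<\nu,\qquad f(\bar b)-1\le(\tau_0-1)/8.\tag{5}$$
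Let $\mathcal V$ consist of the vectors that equal $1$ on $\mathcal S_2$, equal $r_0$ on $\mathcal S_1$, and lie in $[0,r_0/8]$ on $\mathcal S_0$. Put $\mathcal U=\mathcal S_0\cup\mathcal S_1$. Fix $V\in\mathcal V$ and $P=P_{b,\sigma'}$ with $b\le\bar b$.

*Step 1: the adversary empties $\mathcal S_2$.* Let $q$ attain $h(P,V)$ and put $x=S(q-P)$. The norm constraint reads $S^{-1}\sum_s|x(s)|^p\le\nu^p$. By the optimality conditions, there are $\lambda\ge0$ and $\eta$ with
$$V(s)+\lambda\psi(x(s))\ge\eta\quad\text{for all }s.$$
Equality holds where $q(s)>0$, and $\lambda=0$ if the norm constraint is slack.

The average of $x$ over $\mathcal U$ is $2q(\mathcal U)-1\le1$. Some $s\in\mathcal U$ therefore has $x(s)\le1$, which gives $\eta\le r_0+\lambda$.

Suppose $q(s)>0$ for some $s\in\mathcal S_2$. Since $x(s)\ge-2$, we get $\eta\ge1-2^{p-1}\lambda$, and hence $\lambda\ge2^{-p-1}$. Every state $s'$ with $x(s')>0$ then satisfies
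$$\psi(x(s'))\le\eta/\lambda\le1+2^{p+1}r_0.$$
Every state also satisfies $x(s')\ge-(1+\bar b)$. By (5), $\|x\|_\infty<\nu$. The constraint is slack, which contradicts $\lambda>0$.

*Step 2: dependence on $b$.* By Step 1, $h(P,V)=h_V(b):=\Phi(1+\tau_0-f(b))$, where
$$\Phi(\tau)=\min\Big\{\langle q,V\rangle:\ q\in\Delta(\mathcal U),\ \frac1{|\mathcal U|}\sum_{s\in\mathcal U}|Sq(s)-1|^p\le\tau\Big\},\qquad\tau\ge1.$$
The function $\Phi$ is convex and nonincreasing, with values in $[0,r_0]$.

If $q(\mathcal S_0)>3/4$, Jensen's inequality shows that the constrained average exceeds $2^{p-1}>\tau_0$. Hence $\Phi(\tau_0)\ge r_0/4$. At $\tau_1=(3^p+1)/2$, the uniform distribution on $\mathcal S_0$ is feasible, so $\Phi(\tau_1)\le r_0/8$. By convexity, $\Phi$ decreases at rate at least $r_0/(8\tau_1)$ on $[1,\tau_0]$. On that interval, convexity also gives
$$\Phi(\tau)-\Phi(\tau_0)\le r_0\,\frac{\tau_0-\tau}{\tau_0-1}.$$
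Finally, $f'(0)=0$ and $f''\ge c$ on $[0,1/2]$. Together with (5), these facts give a constant $c_1>0$ such that
$$c_1(b'^2-b^2)\le h_V(b')-h_V(b)\le r_0/8\qquad(0\le b\le b'\le\bar b).\tag{6}$$

*Step 3: the fixed point.* All rows outside $\mathcal S_0$ have bias zero. By (6), the Bellman operator maps $V\in\mathcal V$ into $\mathcal V+\gamma h_V(0)\mathbf 1$. It therefore preserves the closed set $\mathcal V+\mathbb R\mathbf 1$. So $V^*$ differs by a constant from some $V\in\mathcal V$, and
$$Q^*(i,a)-Q^*(i,0)=\gamma\big(h_V(b_g)-h_V(2\beta)\big).$$
The claim follows from (6), since $|b_g^2-4\beta^2|\ge3\beta\delta$. $\square$

**Proof of Lemma 4.2.** Write $J_t=(i_t,a_t',j_t)\in\mathcal S_0\times\mathcal A'\times[k]$. Its three components are independent and uniform. Include independent uniform states $u_t\in\mathcal S$ in the seed, and generate $s_t$ as follows:

- If $u_t\in\mathcal S_0$, set $s_t=i_t$.
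- If $u_t\in\mathcal S_2$, $t>1$ and $s_{t-1}\in\mathcal S_0$, there are two cases. When $a_{t-1}\in\mathcal A'$, set $s_t=(j_{t-1},Z_{t-1})$. Otherwise, use the seed to draw $s_t$ from $P_{2\beta,\mathbf 1}$ conditioned on $\mathcal S_2$.
- In all other cases, set $s_t=u_t$.

For a passive learner, let $a_t=0$ with probability $1/A$, and let $a_t=a_t'$ otherwise. An online learner chooses $a_t$ itself. In both cases $a_t\in\mathcal A'$ implies $a_t=a_t'$.

The history up to $(s_t,a_t)$ depends on $X_t$ only through $(i_t,a_t')$. Thus, when $(s_t,a_t)$ is a group, $(j_t,Z_t)$ has the conditional law of that row given $\mathcal S_2$. Every row gives $\mathcal S_2$ mass $1/2$ and is uniform elsewhere, so the trajectory has the correct law. The simulation stores only the learner's memory and the latest state, action and stream sample. $\square$

**Proof of Theorem 4.1.** Here $N\asymp SA'$, $K\asymp S^2A'$ and $\beta\ge c/\ell$. Taking $S\ge C$ ensures $3\beta\le\bar b$. Set $\delta=3\varepsilon/(c_1\beta)\le C\varepsilon\ell$.

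Since $1\le\kappa\le S$, either hypothesis on $\varepsilon$ gives $\delta\le\beta$. The policy hypothesis also gives $\delta\le1/(3k)$. Lemma 4.2 provides a stream algorithm with $N\le m\le CM$, and Lemma 4.1 provides action gaps of at least $3\varepsilon$.

For Q-values, output $\widehat y_{(i,a)}=\mathbf 1\{\widehat Q(i,a)>\widehat Q(i,0)\}$. This satisfies case (a) of Theorem 3.1.

For policies, $V^{\widehat\pi}(i)\le\sum_a\widehat\pi(a\mid i)Q^*(i,a)$. An $\varepsilon$-optimal policy therefore gives total probability at most $1/3$ to actions with gap at least $3\varepsilon$. Under $b^0$, every action in $\mathcal A'$ has such a gap at each $i\in\mathcal S_0$. Under $b^{(i,a)}$, every action at $i$ other than $a$ does. So $\widehat y_{(i,a)}=\mathbf 1\{\widehat\pi(a\mid i)>1/2\}$ satisfies case (b).

Since $\min\{m,K\}\le CS^2A'/\kappa$, both cases give
$$1+\frac{2(T+1)}K\ge\frac{c\kappa}{S\varepsilon^2\ell^3}.$$
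The right side is at least $4$ if the constant in the hypothesis on $\varepsilon$ is small enough. Rearranging proves the theorem. $\square$

## C Proofs of Section 5

**Proof of Lemma 5.1.** Put $F(z)=\|z\|_p^p/\rho^p$ and
$$G_\lambda(P)=\min_{q\in\Delta(\mathcal S)}\big\{\langle q,V\rangle+\lambda(F(q-P)-1)\big\}.$$
By duality, $h(P,V)=\max_{\lambda\ge0}G_\lambda(P)$. Since $G_0\ge0$ and $G_\lambda\le H-\lambda$, we may restrict to $\lambda\le H$. Increasing $\lambda$ by $u$ decreases $G_\lambda$ by at most $u$. Restricting to $\lceil1/\xi\rceil$ equally spaced points of $(0,H]$ therefore loses at most $H\xi$, for both $P$ and $\widehat P$.

Fix a grid point $\lambda$. Let $q$ attain $G_\lambda(P)$, and put $z=q-P$ and $\varphi=-\lambda\nabla F(z)$. There is $\eta$ with $V-\varphi\ge\eta\mathbf 1$, with equality on the support of $q$.

The sign of $\varphi(s)$ is that of $P(s)-q(s)$. A state with $q(s)\le P(s)$ shows that $\eta\le H$. A state with $q(s)\ge P(s)$ and $q(s)>0$ shows that $\eta\ge0$. On the support of $q$ we have $\varphi=V-\eta$, and off it we have $0\le\varphi\le V-\eta$. Thus $\|\varphi\|_\infty\le H$.

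Let $E=\widehat P-P$. Convexity of $F$ and the optimality condition give the first inequality below, and testing with the same $q$ gives the second:
$$0\le G_\lambda(\widehat P)-G_\lambda(P)-\langle\varphi,E\rangle\le\lambda\big(F(z-E)-F(z)+\langle\nabla F(z),E\rangle\big).$$
For $p\le2$, the derivative of $|x|^p$ is $(p-1)$-Hölder, so the right side is at most $C\lambda F(E)$. For $p\ge2$, Taylor's theorem and Hölder's inequality bound it by
$$C\lambda\big(F(z)^{1-2/p}F(E)^{2/p}+F(E)\big).$$
Comparing $q$ with $P$ in the minimization gives $\lambda F(z)\le H$. Since also $\lambda\le H$, the remainder is at most $CH(\|E\|_p/\rho)^\theta$ whenever $\|E\|_p\le\rho$.

By Hoeffding's inequality, $|\langle\varphi,E\rangle|\le H\xi$ at all grid points with probability at least $1-\alpha/2$. By $\mathbb E|E|\le n^{-1/2}$ and bounded differences, $|E|\le\xi$ with probability at least $1-\alpha/2$. On the latter event, $\|E\|_p/\rho\le S^\omega\xi\le1$. Taking maxima over the grid finishes the proof. $\square$

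**Proof of Theorem 5.1.** For a small constant $c_0\le1/2$, choose
$$\xi=c_0\min\Big\{\frac\varepsilon{H^3},\ S^{-\omega}\Big(\frac\varepsilon{H^3}\Big)^{1/\theta}\Big\},\qquad n_{\rm it}=\lceil H\log(1/\xi)\rceil,\qquad\alpha=\frac1{10SAn_{\rm it}}.$$
Take the smallest $n$ allowed by Lemma 5.1. The tables $V$ and $Q$ occupy $O(SA\Lambda)$ bits, and the counts occupy $O(DS\Lambda)$ bits. So $D=\min\{SA,\lfloor M/(CS\Lambda)\rfloor\}\ge1$ fits in memory.

Given the previous state and action and all earlier history, each pair is visited with probability at least $1/(2SA)$. By a Chernoff bound, a given pair receives fewer than $n$ visits in its window with probability at most $e^{-n/2}\le\alpha$. By the strong Markov property, the successors of its first $n$ visits after the window opens are independent draws from $P_{s,a}$. They are also independent of the current $V$.

Lemma 5.1 and a union bound show that, with probability at least $4/5$, no failure occurs and every rounded backup has error at most $Cc_0\varepsilon/H^2$. All iterates lie in $[0,H]$. By contraction, the final table satisfies
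$$\|Q-Q^*\|_\infty\le\gamma^{n_{\rm it}}H+Cc_0\varepsilon/H\le\varepsilon/(2H).$$
Its greedy policy $\pi$ satisfies
$$\|V^*-V^\pi\|_\infty\le2\|Q-Q^*\|_\infty+\gamma\|V^*-V^\pi\|_\infty,$$
so it is $\varepsilon$-optimal. The number of samples is $n_{\rm it}\lceil SA/D\rceil\cdot8SAn$, which obeys the stated bound. $\square$

## D Auxiliary Lemmas

**Lemma D.1** (cf. [2]). *Let $\xi$ be $v$-sub-Gaussian, let $W$ take at most $2^m$ values, and put $\mu=\mathbb E[\xi\mid W]$. Then $\mathbb E|\mu|^2\le2vm$ and $\mathbb E\mu\mu^\top\preceq vI$.*

*Proof.* On a value of $W$ with probability $\pi>0$, Jensen's inequality gives $e^{\langle u,\mu\rangle}\le e^{v|u|^2/2}/\pi$. Taking $u=\mu/v$ gives $|\mu|^2\le2v\log(1/\pi)$. Averaging proves the first claim, because the entropy of $W$ is at most $m\log2$. For the second, $\mathbb E\langle u,\mu\rangle^2\le\mathbb E\langle u,\xi\rangle^2\le v|u|^2$. $\square$

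**Lemma D.2** (cf. [10]). *Let $\sigma$ be a vector of independent uniform signs. Let $\Sigma_1,\dots,\Sigma_{2^m}$ satisfy $0\preceq\Sigma_u\preceq vI$ and $\operatorname{tr}\Sigma_u\le2vm$. Then $\mathbb E\max_u\sigma^\top\Sigma_u\sigma\le7vm$.*

*Proof.* Let $\Sigma$ be one of the matrices, with eigenvalues $\lambda_i$, and let $z$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\sigma^\top\Sigma\sigma/(4v)}=\mathbb Ee^{\langle z,\Sigma^{1/2}\sigma\rangle/\sqrt{2v}}\le\mathbb Ee^{z^\top\Sigma z/(4v)}=\prod_i\Big(1-\frac{\lambda_i}{2v}\Big)^{-1/2}\le e^m,$$
using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives $4v(m\log2+m)\le7vm$. $\square$
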